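# Class Ratio Estimation with Many Kernels: Matching the Best Kernel's Error Bound without Finding It

Claude

*Autonomous unpublished manuscript*

## Abstract

The error bound of the maximum mean discrepancy (MMD) estimator of class ratios depends on the smallest eigenvalue of the Gram matrix of the class means. Iyer, Nath and Sarawagi (2014) learn a combination of base kernels to make this eigenvalue large. With $c$ classes, $p$ base kernels and $n$ points per sample, setting up their program takes order $pc^2n^2$ kernel evaluations.

We show that the error bound of the best combination can be attained, up to logarithmic factors, with
$$\widetilde O\big(cn+(c+p)^{2/3}p^{1/3}n^{4/3}\big)\le \widetilde O\big((c+p)\,n^{4/3}\big)$$
evaluations. We assume only that the kernels are bounded by one and that the class-conditional distributions do not change. The estimator fits all base kernels at once and never forms their Gram matrices. Among adaptive algorithms that see the data only through kernel values, this worst-case cost of fitting is optimal up to logarithmic factors when $p$ is bounded or $p\ge c$.

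Finding a good combination can be much more expensive. For $p\ge\max(c,20)$, maximizing the eigenvalue to within a factor of two costs, in the worst case, $\widetilde\Omega(c^{4/3})$ times as much as estimating the ratios to constant Euclidean error.

## 1. Introduction

In class ratio estimation we have labeled samples from distributions $P_1,\dots,P_c$ and an unlabeled sample $U$ from the mixture $\sum_y\theta^*_yP_y$. The quantity of interest is $\theta^*$. The MMD estimator (Zhang et al., 2013; Iyer et al., 2014) chooses the mixture of class means that is nearest to the mean of $U$ in the feature space of a kernel. It uses the data only through kernel values, so it applies on any domain.

Its accuracy depends on the kernel. Iyer et al. (2014) bounded the squared error by a multiple of $1/(n\cdot\mathrm{mineig})$, where mineig is the smallest eigenvalue of a Gram matrix of class means. Dussap et al. (2023) sharpened the dependence on $c$. Both papers propose to use this eigenvalue in choosing the kernel. Iyer et al. do so with a semidefinite program over combinations of $p$ base kernels, which also has an empirical error term.

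The program needs $pc^2$ Gram entries, each an average of $n^2$ kernel values. Sparse kernel means (Cruz Cortés & Scott, 2015), random features (Dussap et al., 2023), Nyström embeddings (Chatalic et al., 2022) and thinning (Carrell et al., 2025) make single entries cheaper. They do not reduce the number of entries. We ask how much of this work is needed if the goal is the accuracy that kernel selection promises.

Our contributions are as follows.

We give an estimator that attains the error bound of the best combination, up to logarithmic factors, at a cost that is at most additive in $c$ and $p$ (Theorem 1). For a single kernel the cost is $\widetilde O(cn+c^{2/3}n^{4/3})$, which is nearly linear in the size of the data once $c\ge n$.

We prove a lower bound for fitting all base kernels that holds against adaptive algorithms (Theorem 2). Up to logarithmic factors, it matches our cost when $p$ is bounded or $p\ge c$, and is always within $c^{2/9}$ of it.

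We prove that selecting a kernel has a multiplicative cost (Theorem 3). If the best eigenvalue is at least $\lambda$, approximately attaining it can require $\widetilde\Omega(p(c/\lambda)^{4/3})$ evaluations. Under the same promise, Euclidean error $\delta$ costs only $\widetilde O((c+p)(\lambda\delta^2)^{-4/3})$.

**Outline:** Section 2 presents the estimator and its analysis. Section 3 proves the lower bounds, and Section 4 concludes.

## 2. The Maximum Mean Discrepancy approach with many kernels

Let $c\ge2$, and let $K_1,\dots,K_p$ be positive semidefinite kernels with feature maps $\Phi_j$. We assume
$$P_U=\textstyle\sum_y\theta_y^*P_y\quad(\mathcal A1),\qquad\qquad K_j(x,x)\le1\ \text{ for all } j,x\quad(\mathcal A2).$$
Let $\mu^j_y=\mathbb E_{P_y}\Phi_j$, and let $G_j$ be the Gram matrix of $\mu_1^j,\dots,\mu_c^j$. For a probability vector $w$ over the kernels, put
$$\mathrm{mineig}(w)=\min_{\|v\|=1,\ \sum_yv_y=0}\ \sum_jw_j\,v^\top G_jv,\qquad \lambda^*=\max_w\mathrm{mineig}(w).$$
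This is the centered form of the criterion used by Dussap et al. (2023).

Call a probability vector $\widehat\theta$ an **$\varepsilon$-fit** if
$$\max_j\Big\|\sum_y(\widehat\theta_y-\theta_y^*)\mu_y^j\Big\|\le\varepsilon.\tag{1}$$
The left side is the generalized MMD of Sriperumbudur et al. (2009). Squaring and averaging over $j$ with the best $w$ shows that every $\varepsilon$-fit satisfies
$$\|\widehat\theta-\theta^*\|^2\le\varepsilon^2/\lambda^*.\tag{2}$$

An algorithm receives independent samples of size $n$ from each $P_y$ and from $P_U$. It knows which sample each point belongs to. Otherwise it learns about the points only by requesting exact values $K_j(x,x')$, possibly adaptively and at random. Its cost is the number of requests. We write $C$ for absolute constants, and $\widetilde O,\widetilde\Omega$ hide powers of logarithms of the parameters.

### 2.1. The estimator

The estimator runs for $T$ rounds and proposes a ratio vector $\theta_t$ in round $t$. For each kernel it keeps a compressed running sum of the mismatch between its proposals and $U$. It shifts weight toward classes that reduce this mismatch. A kernel gets a larger share of the work when its mismatch is seen to drift.

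Fix the data. A *draw from class $y$* is a uniformly random pair $(x,u)$, with $x$ from the sample of class $y$ and $u\in U$. For kernel $j$ we identify it with $v=(\Phi_j(x)-\Phi_j(u))/2$. Then $\|v\|\le1$, and an inner product of two draws costs four evaluations. A *draw from $\theta$* first picks $y\sim\theta$. Its mean is linear in $\theta$, and we write it as $A_j\theta$.

Set
$$J=1+\log_4(2p),\quad \tau=\frac{\varepsilon}{8J},\quad\kappa=10^{-4},\quad T=2pb_0,\quad\eta=\frac{\log c}{\kappa\tau^2T^2},$$
where $b_0$ is a power of 4 chosen below. The symbol $\Lambda$ denotes a quantity $C\log^C(cpT/\varepsilon)$ that may change from line to line. "With high probability" (w.h.p.) means that the failure probability is at most any prescribed inverse power of $cpT/\varepsilon$.

**Sketches.** A sketch for one kernel has a budget $b=4^L\le T$. It holds a vector $W$, initially zero, and lists $Z_1,\dots,Z_L$ of draws, initially empty. Put
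$$R_0=I,\qquad R_\ell=\Big(I+\sum_{z\in Z_\ell}z\otimes z\Big)^{-1}\ \ (1\le \ell\le L),\qquad R_{L+1}=0.$$
In round $t$ it performs two steps, with independent coins and fresh draws $v$ from $\theta_t$:

1. For each $0\le\ell\le L$, with probability $b/(2^\ell T)$, add $2^\ell(R_\ell-R_{\ell+1})v$ to $W$.
2. For each $1\le\ell\le L$, with probability $2^\ell/T$, append a draw to $Z_\ell$.

By telescoping, the expected increment of $W$ is $(b/T)A_j\theta_t$.

**Phases and monitors.** Kernel $j$ has a current budget $b_j=4^{L_j}$, which is constant during a *phase*. A phase with budget $4^L$ runs new sketches with budgets $4^0,\dots,4^L$, and freezes them when it ends. Let $W_j$ be the sum, over all phases of kernel $j$ so far, of each phase's largest sketch.

We also define a coarse version $W_j^{(\ell)}$ of this sum. For each phase with $L>\ell$, replace its largest sketch by $4^{L-\ell}$ times its sketch of budget $4^\ell$.

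Each phase also runs a *monitor*. This consists of two further independent sketches $W',W''$, whose budget $b_*$ is a power of 4 of size $\Lambda\tau^{-8/3}$. It raises an alarm when $\langle W',W''\rangle>2\tau^2b_*^2$. These two sketches are used for nothing else.

**Loss estimates.** The vector of class losses in round $t$ is $z_t=\sum_jA_j^\top W_j$, evaluated at the start of the round. To estimate it, we use a sequence of increasingly expensive approximations to $\langle v,W_j\rangle$.

For each $j$ and $\ell$, fix in advance $2^\ell$ draws from the uniform mixture of classes, and define $\bar R_\ell$ from them as above. Put $g_0(v)=0$ and $g_{L_j+1}(v)=\langle v,W_j\rangle$. For $1\le\ell\le L_j$, let $g_\ell(v)$ be the point nearest to $\langle(I-\bar R_\ell)v,W_j\rangle$ in the interval
$$\langle v,W_j^{(\ell)}\rangle\pm\Lambda_0b_j2^{-\ell},\tag{3}$$
where $\Lambda_0$ is a sufficiently large fixed choice of $\Lambda$.

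In round $t$, pick a pair $(j,\ell)$ with $0\le\ell\le L_j$ with probability $\rho_{j\ell}=b_j/(2^{\ell+1}T)$. Pick a class $y$ with probability $\pi_y=(\theta_{t,y}+1/c)/2$, and take a draw $v$ from it. Set
$$\widehat z_t=\frac{g_{\ell+1}(v)-g_\ell(v)}{\rho_{j\ell}\,\pi_y}\,e_y,$$
where $e_y$ is the $y$th unit vector. While $\sum_jb_j\le T$, the $\rho_{j\ell}$ sum to at most one. If no pair is picked, set $\widehat z_t=0$.

```
1: θ_1 = uniform. For every kernel j, set b_j = b_0 and open a phase.
2: for t = 1, ..., T do
3:    Form the loss estimate ẑ_t.
4:    Advance all sketches and monitors of the open phases using θ_t.
5:    Set θ_{t+1,y} proportional to θ_{t,y} exp(−η ẑ_{t,y}).
6:    For each kernel j with an alarm, multiply b_j by 4
      and replace its phase by a new one.
7:    If Σ_j b_j > T, abort.
8: return the average of θ_1, ..., θ_T.
```
*Figure 1. Fitting all base kernels at once.*

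### 2.2. Theoretical Analysis

**Theorem 1.** *Assume $\mathcal A1$ and $\mathcal A2$. Let $0<\varepsilon<1$ and $n\ge C\varepsilon^{-2}\log^3(cp)$. For a suitable $T$, with probability at least $0.9$, the algorithm of Figure 1 returns an $\varepsilon$-fit using*
$$\widetilde O\Big(\frac c{\varepsilon^2}+\frac{(c+p)^{2/3}p^{1/3}}{\varepsilon^{8/3}}\Big)$$
*kernel evaluations and polynomially many arithmetic operations. In particular, $\widetilde O(cn+(c+p)^{2/3}p^{1/3}n^{4/3})$ evaluations give, with the same probability,*
$$\|\widehat\theta-\theta^*\|^2\le\frac{C\log^3(cp)}{n\,\lambda^*}.$$

We discard surplus points, so that $n$ is polynomial in $cp/\varepsilon$. We take $T$ of order
$$\Lambda\big(c\tau^{-2}+(c+p)^{2/3}p^{1/3}\tau^{-8/3}\big),\tag{4}$$
with this last $\Lambda$ sufficiently large compared with all the others.

Let $\bar t$ be the last round executed, and let $b_j(t)$ be the budget in force during round $t$. Define
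$$M_j(t)=\frac1T\sum_{s\le t}A_j\theta_s,\qquad m_j(t)=\frac1T\sum_{s\le t}b_j(s)A_j\theta_s,\qquad Y(t)=\sum_jA_j^\top\big(W_j(t)-m_j(t)\big).$$
Thus $m_j$ is the quantity that $W_j$ estimates, and $Y$ is a martingale in $\mathbb R^c$.

The proof uses four lemmas. We state them, deduce the theorem, and then prove them.

**Lemma 1.** *Run a sketch of budget $b$ for at most $T$ rounds, where each $\theta_t$ may depend on the past. Let $\xi=W-(b/T)\sum_sA_j\theta_s$, the sum being over the rounds for which it has run.*

1. *For a unit vector $w$ fixed when the sketch starts, $\mathbb E\sum_t\langle w,\xi(t)-\xi(t-1)\rangle^2\le\Lambda b$. Also, w.h.p. $\max_t|\langle w,\xi(t)\rangle|\le\Lambda\sqrt b$.*
2. *W.h.p. $\max_t\|\xi(t)\|\le\Lambda b^{3/4}$.*
3. *W.h.p. $W$ is an explicit combination of a growing list of at most $\Lambda\sqrt b$ draws, and maintaining it costs at most $\Lambda b$ evaluations in total.*

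**Lemma 2.** *W.h.p. the following holds for every kernel $j$ and every phase, begun after round $s$ say. Throughout the phase, $\|M_j(t)-M_j(s)\|\le3\tau$. If its alarm comes in round $t$, then $\|M_j(t)-M_j(s)\|>\tau$.*

A kernel runs at most $J$ phases, and its budgets grow by factors of 4. Lemma 2 therefore gives, w.h.p.,
$$\|M_j(t)\|\le3\tau J,\qquad\|m_j(t)\|\le4\tau\, b_j(t)\qquad(t\le\bar t).\tag{5}$$

**Lemma 3.** *Given the past, $\widehat z_t$ has mean $z_t$. W.h.p., in every round the past is such that all possible values of $\widehat z_t$ satisfy $\|\widehat z_t\|_\infty\le\Lambda cT$, and*
$$\mathbb E\Big[\sum_y\theta_{t,y}\widehat z_{t,y}^{\,2}\ \Big|\ \mathrm{past}\Big]\le\Lambda cT\big(\tau^2T+\sqrt{pT}\big).$$
*The expected total cost of the loss estimates is at most $\Lambda T$.*

The last lemma addresses the main difficulty. The sketches are reused in every round, so the proposals can adapt to their noise. Each kernel has up to $c$ directions in which this can happen, and treating the kernels separately would cost a factor $cp$. The lemma pays only for $c$.

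**Lemma 4.** $\displaystyle\Big|\mathbb E\,\frac1T\sum_{t\le\bar t}\langle Y(t-1),\theta_t-\theta^*\rangle\Big|\le\Lambda\tau\sqrt{cT}.$

**Proof of Theorem 1** By McDiarmid's inequality, an empirical feature mean is within $(1+\sqrt{2u})/\sqrt n$ of its expectation with probability at least $1-e^{-u}$. Hence, with probability at least $0.99$, all $(c+1)p$ empirical means are within $\kappa\tau$ of their expectations. Fix such data. Then $\|A_j\theta^*\|\le\kappa\tau$ for all $j$.

If the algorithm does not abort, then $A_j\widehat\theta=M_j(T)$. By (5), the left side of (1) is then at most $6\tau J+2\kappa\tau\le\varepsilon$. It remains to bound the probability of aborting and the cost.

Let $t_{j,0}=0$, and let $t_{j,1}<t_{j,2}<\cdots$ be the alarm times of kernel $j$. Put $\beta_{j,0}=b_0$, and let $\beta_{j,i}$ be the increase of $b_j$ at alarm $i$. Then
$$m_j(t)=\sum_{i:\,t_{j,i}\le t}\beta_{j,i}\big(M_j(t)-M_j(t_{j,i})\big).$$
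Consider the potential
$$\Psi(t)=\sum_j\sum_{i:\,t_{j,i}\le t}\beta_{j,i}\,\|M_j(t)-M_j(t_{j,i})\|^2\ \ge 0.$$

*An abort makes the potential large.* Take a kernel with at least one alarm. Its last two weights $\beta_{j,i}$ are each at least $3b_j/16$, where $b_j$ is its final budget. By Lemma 2, the two corresponding points $M_j(t_{j,i})$ are more than $\tau$ apart. Wherever $M_j(\bar t)$ lies, this kernel contributes at least $3b_j\tau^2/32$. Kernels without an alarm have total budget at most $T/2$. So, w.h.p., an abort implies
$$\Psi(\bar t)\ge\tau^2T/22.\tag{6}$$

*The expected potential is small.* New terms enter $\Psi$ with value zero. Expanding the squares and using $\sum_jb_j(t)\le T$ gives
$$\Psi(t)-\Psi(t-1)\le\frac2T\sum_j\langle A_j\theta_t,m_j(t-1)\rangle+\frac1T.$$
The sum over $j$ equals
$$\langle z_t,\theta_t-\theta^*\rangle+\sum_j\langle A_j\theta^*,m_j(t-1)\rangle-\langle Y(t-1),\theta_t-\theta^*\rangle.\tag{7}$$
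By (5), the middle term is at most $4\kappa\tau^2T$. Lemma 4 controls the last term.

For the first term we use the standard inequality for exponential weights. If $\eta\|\widehat z_t\|_\infty\le1$ for all $t$, then
$$\sum_{t\le\bar t}\langle\widehat z_t,\theta_t-\theta^*\rangle\le\frac{\log c}\eta+\eta\sum_{t\le\bar t}\sum_y\theta_{t,y}\widehat z_{t,y}^{\,2}.$$
The condition holds w.h.p. by Lemma 3 and (4). Since $\widehat z_t$ is unbiased, it may replace $z_t$ in expectation. All quantities here are deterministically bounded by a polynomial in $cpT/\varepsilon$, so the exceptional events contribute $O(1)$. Summing (7) and applying Lemma 3,
$$\mathbb E\Psi(\bar t)\le10\kappa\tau^2T+\Lambda c\Big(1+\tau^{-2}\sqrt{p/T}\Big)+\Lambda\tau\sqrt{cT}\le20\kappa\tau^2T.$$
The last step uses (4). By (6) and Markov's inequality, the algorithm aborts with probability at most $0.05$.

By Lemma 1, the sketches cost at most $\Lambda T$ and the monitors at most $\Lambda p\tau^{-8/3}$. By Lemma 3 and Markov's inequality, the loss estimates cost at most $\Lambda T$ with probability $0.99$. All remaining work is linear algebra of polynomial size. ∎

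**Proof of Lemma 1** We use the martingale Bernstein inequality (Freedman, 1975; Pinelis, 1994). If a martingale in a Hilbert space has increments of norm at most $a$, then the probability that its predictable quadratic variation is at most $V$ and its norm ever exceeds $C(\sqrt{Vu}+au)$ is at most $2e^{-u}$. Here $\xi$ is a martingale with increments of norm at most $3\sqrt b$.

By the Sherman–Morrison formula, appending $v$ to $Z_\ell$ lowers $\langle w,R_\ell w\rangle$ by
$$\frac{\langle w,R_\ell v\rangle^2}{1+\langle v,R_\ell v\rangle}\ge\frac12\langle w,R_\ell v\rangle^2.$$
So the numbers $\langle w,R_\ell v\rangle^2\in[0,1]$, summed over the appended draws, total at most 2. Write $\mathbb E_t$ for expectation given the past. The compensator of this sum is
$$V_\ell=\frac{2^\ell}T\sum_t\mathbb E_t\langle w,R_\ell v\rangle^2.$$
It has mean at most 2. It is also at most $\Lambda$ w.h.p., because $\exp\sum_t(\frac12\mathbb E_tX_t-X_t)$ is a supermartingale for any adapted $X_t\in[0,1]$. Trivially $V_0\le1$ and $V_{L+1}=0$. The predictable variation of $\langle w,\xi\rangle$ is at most $2b\sum_{\ell\le L}(V_\ell+V_{\ell+1})$, which gives part 1.

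The predictable variation of $\xi$ itself is at most $\sum_{\ell\le L}b2^\ell\le2b^{3/2}$, which gives part 2.

W.h.p., $|Z_\ell|\le\Lambda2^\ell$ and level $\ell$ updates $W$ at most $\Lambda b2^{-\ell}$ times. The vector $(I-R_\ell)v$ is a combination of $Z_\ell$. Its coefficients are computed from the Gram matrix of $Z_\ell$ and the inner products of $v$ with $Z_\ell$. Thus the Gram matrices cost $\Lambda b$ in total, and an update at level $\ell$ costs $\Lambda2^\ell$. The draw $v$ itself remains in the expansion of $W$ only when $\ell=L$. This gives part 3. ∎

**Proof of Lemma 2** Fix a kernel and a phase index. Consider the modified run in which this one monitor never raises its alarm. It agrees with the true run up to the alarm. In the modified run, the proposals do not depend on the monitor's randomness, so we may condition on all other randomness.

For a given $t$, the drift $\Delta=M_j(t)-M_j(s)$ is now a fixed vector, and the errors $\xi',\xi''$ of the two sketches are independent. Apply Lemma 1 in the direction of $\Delta$, and also to $\xi''$ in the direction of $\xi'$. W.h.p.,
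$$\Big|\frac{\langle W',W''\rangle}{b_*^2}-\|\Delta\|^2\Big|\le\Lambda\big(\|\Delta\|b_*^{-1/2}+b_*^{-3/4}\big)\le\frac{\tau\|\Delta\|+\tau^2}4.$$
So there is no alarm if $\|\Delta\|\le\tau$, and there is one if $\|\Delta\|\ge2\tau$. The drift changes by at most $1/T\le\tau$ per round. A union bound over kernels, phases and rounds completes the proof. ∎

**Proof of Lemma 3** Unbiasedness follows from $\sum_{\ell\le L_j}(g_{\ell+1}(v)-g_\ell(v))=\langle v,W_j\rangle$.

There are at most $cn^2$ possible draws. By Lemma 1 and a union bound, w.h.p. both $\langle v,W_j^{(\ell)}\rangle$ and $\langle v,W_j\rangle$ are within $\Lambda b_j2^{-\ell}$ of $\langle v,m_j\rangle$, for all $v,j,t$ and $\ell\le L_j$. So the interval (3) contains $\langle v,W_j\rangle$, and
$$|g_\ell(v)-\langle v,W_j\rangle|\le\min\big\{\Lambda b_j2^{-\ell},\ |\langle\bar R_\ell v,W_j\rangle|\big\}.\tag{8}$$
Lemma 1 and (5) also give
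$$\|W_j\|^2\le\Lambda(\tau^2b_j^2+b_j^{3/2}).\tag{9}$$
Hence (8) holds for $\ell=0$ too, with $\bar R_0=I$. The first bound in (8) gives $\|\widehat z_t\|_\infty\le\Lambda cT$.

Let $\Sigma=\mathbb E\,v\otimes v$ under the uniform mixture of classes. We work in the span of the draws, which has dimension $d\le(c+1)n$. The matrix Chernoff bound (Tropp, 2012) concerns independent positive semidefinite matrices of norm at most $1/a$ whose means sum to $I$. It says that their sum is at least $I/2$, except with probability $de^{-a/8}$.

Take an integer $a=\Lambda$. Apply the bound to the $2^\ell$ matrices $z\otimes z$ defining $\bar R_\ell$, together with $a$ copies of $I$, all conjugated by $(2^\ell\Sigma+aI)^{-1/2}$. It gives $2^\ell\Sigma\preceq\Lambda\bar R_\ell^{-1}$ w.h.p., and so $\bar R_\ell\Sigma\bar R_\ell\preceq\Lambda2^{-\ell}I$.

Now use $\theta_{t,y}/\pi_y\le2$ and the second bound in (8). The conditional second moment is at most
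$$\Lambda c\sum_{j,\ell}\frac{2^{-\ell}\|W_j\|^2}{\rho_{j\ell}}\le\Lambda cT\sum_j\big(\tau^2b_j+\sqrt{b_j}\big)\le\Lambda cT\big(\tau^2T+\sqrt{pT}\big),$$
by (9) and Cauchy–Schwarz.

For the cost, store all inner products among the draws that occur in $W_j$ or in $\bar R_1,\dots,\bar R_{L_j}$. This takes $\Lambda b_j$ evaluations. Evaluating $g_\ell(v)$ then takes $\Lambda2^\ell$ more. The expected cost per round is $\Lambda\sum_{j,\ell}\rho_{j\ell}2^\ell\le\Lambda$. ∎

**Proof of Lemma 4** Put $\Theta(t)=T^{-1}\sum_{s\le t}(\theta_s-\theta^*)$. Summation by parts gives
$$\frac1T\sum_{t\le\bar t}\langle Y(t-1),\theta_t-\theta^*\rangle=\langle Y(\bar t),\Theta(\bar t)\rangle-\sum_{t\le\bar t}\langle Y(t)-Y(t-1),\Theta(t)\rangle.$$
The last sum has mean zero, because $\Theta(t)$ is known before round $t$.

Let $H(0)=I$ and $H(t)=I+\sum_jb_j(t)A_j^\top A_j$. These $c\times c$ matrices are predictable. They are also increasing, because budgets never decrease. Write $\|x\|_H^2=x^\top Hx$. By (5) and $\|A_j\theta^*\|\le\kappa\tau$,
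$$\mathbb E\|\Theta(\bar t)\|^2_{H(\bar t)}\le\Lambda\tau^2T.$$

Monotonicity and the martingale property give
$$\mathbb E\|Y(\bar t)\|^2_{H(\bar t)^{-1}}\le\mathbb E\sum_{t\le\bar t}\|Y(t)-Y(t-1)\|^2_{H(t)^{-1}}.$$
Within a round, the increments of different kernels are conditionally independent. So the right side splits into contributions from the phases.

Consider a phase of kernel $j$ with first round $s$ and budget $b$. Bound $H(t)^{-1}$ by $H(s)^{-1}$, and apply Lemma 1 to the eigenvectors of $A_jH(s)^{-1}A_j^\top$. Given its past, the phase contributes at most $\Lambda b\,\mathrm{tr}(H(s)^{-1}A_j^\top A_j)$. Moreover, $b$ is at most $4/3$ times the weight $\beta_{j,i}$ with which the phase began. Summing over phases,
$$\mathbb E\|Y(\bar t)\|^2_{H(\bar t)^{-1}}\le\Lambda\,\mathbb E\sum_{s\le\bar t}\mathrm{tr}\big(H(s)^{-1}(H(s)-H(s-1))\big)\le\Lambda\,\mathbb E\log\det H(\bar t)\le\Lambda c.$$
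Here we used $1-1/x\le\log x$ and $\det H(\bar t)\le(1+T)^c$. Cauchy–Schwarz finishes the proof. ∎

**Comparison with other bounds** Kernel thinning with Compress (Dwivedi & Mackey, 2024; Shetty et al., 2022; Carrell et al., 2025) summarizes a fixed sample by $s$ points in time about $s^2$, with error about $1/s$ in each fixed direction. Lemma 1 has the same proportions, and they account for the exponent $8/3$ in estimating one squared distance. Using such summaries for every Gram entry would still cost $\widetilde O(pc^2\varepsilon^{-8/3})$. Our sketches must also accept input that depends on their earlier output. We therefore build them from ridge projections and randomized multilevel estimates (Rhee & Glynn, 2015).

Cancelling a running mismatch is the idea of herding (Chen et al., 2010), and the class update is that of Exp3 (Auer et al., 2002). Costs additive in the numbers of strategies of two players go back to Grigoriadis & Khachiyan (1995), and Clarkson et al. (2012) give related sublinear algorithms, including kernelized ones. The increasing budgets, the potential $\Psi$ and Lemma 4 let us obtain such a cost while keeping the exponent $8/3$.

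## 3. The Cost of Fitting and of Kernel Selection

The following bounds are worst case over problems satisfying $\mathcal A1$ and $\mathcal A2$. They hold for adaptive randomized algorithms, however large the samples are.

**Theorem 2.** *Let $\varepsilon\le1/10$. An algorithm that returns an $\varepsilon$-fit with probability at least $2/3$ on every problem needs at least*
$$\frac1C\Big(\frac c{\varepsilon^2}+\frac{c^{2/3}+p}{\varepsilon^{8/3}\log^4(cp/\varepsilon)}\Big)$$
*kernel evaluations. The second term is necessary even if only (2) is required.*

Uniform weights always have $\mathrm{mineig}(w)\ge\lambda^*/p$. The next theorem says that even a tenfold improvement on this guarantee is expensive.

**Theorem 3.** *Let $p\ge10$ and $0<\lambda\le1/4$. Suppose that on every problem with $\lambda^*\ge\lambda$, an algorithm returns weights with $\mathrm{mineig}(w)\ge10\lambda^*/p$, with probability at least $2/3$. Then it needs at least*
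$$\frac{p\,(c/\lambda)^{4/3}}{C\log^4(cp/\lambda)}$$
*kernel evaluations.*

On the same problems, Theorem 1 with $\varepsilon=\delta\sqrt\lambda$ achieves Euclidean error $\delta$. For $p\ge c$, its cost is smaller by a factor $\widetilde\Omega((c\delta^2)^{4/3})$. This is a polynomial separation when $\delta$ is polynomially larger than $c^{-1/2}$.

Both theorems rest on a random matrix that hides small perturbations from adaptive queries. View $B$ queries to off-diagonal entries as the edges of a graph $F$. Put
$$q=\lceil\sqrt B\,\rceil,\qquad\nu_i=\max\{1,\deg_F(i)/q\},\qquad\omega_{ij}=\min\{\nu_i,\nu_j\},\qquad\|S\|_F^2=\sum_{ij\in F}\omega_{ij}S_{ij}^2.$$
Throughout this section $\|\cdot\|_F$ denotes this weighted norm. Call a vertex *heavy* if its degree exceeds $q$, and *light* otherwise. There are at most $2q$ heavy vertices, and an edge with a light endpoint has weight one. Hence
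$$\sum_{j:\,ij\in F}\omega_{ij}\le3q\nu_i,\qquad\sum_{ij\in F}\omega_{ij}\le5B.\tag{10}$$

**Lemma 5.** *Let $N$ be sufficiently large and $1\le B\le N$. There is a random symmetric $N\times N$ matrix $X$ with zero diagonal and the following properties.*

1. *Its law is invariant under permutations of the indices. Its entries above the diagonal are uncorrelated, with mean zero and variance at most one.*
2. *With probability at least $1-N^{-1/2}$, $X+\frac34I\succeq0$.*
3. *Fix a deterministic algorithm making $B$ adaptive entry queries, and a symmetric matrix $S$. If $\mathcal E$ is a set of transcripts on which $\|S\|_F^2\le1/(C\sqrt B\log^6N)$, then $\Pr_{X+S}(\mathcal E)\ge\Pr_X(\mathcal E)-0.02$.*

### 3.1. Proofs of the theorems

We exhibit distributions over problems, so it is enough to treat deterministic algorithms. Let $B$ be the number of evaluations. We may assume that it is below the claimed bound.

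**The term $c/\varepsilon^2$.** On $\{-1,1\}$, let every kernel be $xx'$. Choose a class $y$ uniformly. Let $P_y=P_U$ have mean $4\varepsilon$, and let the other classes have mean zero. An $\varepsilon$-fit must have $\widehat\theta_y\ge3/4$.

Reveal each point when it is first used in a query, and compare with the reference experiment in which class $y$ also has mean zero. At most $2B$ points are revealed. So the Kullback–Leibler divergence from the reference, averaged over $y$, is at most $C\varepsilon^2B/c$. By Pinsker's inequality, the success probability is at most $1/c+\sqrt{C\varepsilon^2B/c}$. Thus $B\ge c/(C\varepsilon^2)$.

**The remaining instances.** Split $\{1,\dots,N\}$ into $c$ equal blocks, and let $P_y$ be uniform on block $y$. Take $N$ to be about a large fixed power of $cp/\lambda$, where $\lambda=16\varepsilon^2$ for Theorem 2. Given a positive semidefinite $c\times c$ matrix $\Gamma$ with diagonal at most $1/4$, define
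$$K(i,i)=1,\qquad K(i,i')=X_{ii'}+\Gamma_{y(i),y(i')}\quad(i\ne i').$$
If $X+\frac34I\succeq0$, this is a kernel, and its Gram matrix of class means satisfies $G\succeq\Gamma$.

By exchangeability, we may assume that the algorithm uses only the first $2B$ points of each sample. Except with probability $0.01$, these points are distinct and all kernels used below are valid. On the exceptional event, substitute any valid problem. By permutation invariance, we may therefore treat the algorithm as querying $X$ plus a deterministic matrix, at a loss of $0.02$ in probability.

**The term $c^{2/3}$.** Use one kernel with $\Gamma=\lambda I$, let the others be zero, and take $\theta^*=e_y$ with $y$ uniform. Since $\lambda^*\ge\lambda$, (2) requires $\|\widehat\theta-e_y\|\le1/4$. An output can satisfy this for at most one $y$.

As a reference, take $X$ plus $\lambda$ on the pairs that lie within the same sample. The algorithm knows this offset. Problem $y$ adds a matrix $S^y$, equal to $\lambda$ on pairs joining $U$ to the sample of class $y$ and zero elsewhere. By (10), $\sum_y\|S^y\|_F^2\le5B\lambda^2$.

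Suppose $B^{3/2}\lambda^2\log^6N\le c/C$. Then on each transcript at most $c/100$ classes violate the condition of Lemma 5.3. For at least $c-1-c/100\ge0.49c$ classes, the condition holds and the output is wrong. By the lemma, the average failure probability is at least $0.45$. Success therefore requires $B\ge c^{2/3}\lambda^{-4/3}/(C\log^4N)$.

**Hiding one kernel among many.** Give the $p$ kernels independent matrices $X$, built for the query budget $B'=\lfloor100B/p\rfloor$, or for budget one if $B'=0$. In the reference experiment, all kernels use $\Gamma_0$. In experiment $j$, kernel $j$ uses $\Gamma_1$ instead. Suppose the entries of $\Gamma_1-\Gamma_0$ are at most $a$ in absolute value, and
$$B\le p\,a^{-4/3}/(C\log^4N).\tag{11}$$
Then for any events $\mathcal E_j$ determined by the output,
$$\frac1p\sum_j\Pr{}_j(\mathcal E_j)\ge\frac1p\sum_j\Pr{}_{\rm ref}(\mathcal E_j)-0.03.\tag{12}$$

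To see this, note that at most $p/100$ kernels are queried more than $B'$ times in any run. For each $j$, condition on the other matrices and stop the algorithm if it tries to exceed $B'$ queries to kernel $j$. The perturbation has squared norm at most $5B'a^2$. So Lemma 5.3 applies to the event that the algorithm is not stopped and $\mathcal E_j$ occurs. If $B'=0$, that event has the same probability in both experiments.

**The term $p$.** Take $\Gamma_0=0$, $\Gamma_1=\lambda I$, and $\theta^*$ uniform on $\{e_1,e_2\}$. The reference experiment does not depend on $\theta^*$, so there the error exceeds $1/4$ with probability at least $1/2$. Under (11) with $a=\lambda$, (12) shows that the algorithm violates (2) with probability at least $0.45$. This completes the proof of Theorem 2. ∎

**Proof of Theorem 3** Choose a unit vector $v$ with $\sum_yv_y=0$ and $|v_y|\le\sqrt{2/c}$. Take $\theta^*=e_1$, $\Gamma_0=\lambda(I-vv^\top)$ and $\Gamma_1=\lambda I$, so that $a=2\lambda/c$. In experiment $j$ we have $\lambda^*\ge\lambda$.

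For each kernel, Lemma 5.1 shows that $v^\top(G-\Gamma)v$ has mean at most $c/N$ and variance at most $2(c/N)^2$. By Chebyshev's inequality, with probability at least $0.99$ all $p$ of these numbers are at most $\lambda/p$. Then
$$\mathrm{mineig}(w)\le\lambda w_j+\lambda/p.$$
Success thus requires $w_j\ge9/p$, which holds for at most $p/9$ indices. Under (11), inequality (12) gives a failure probability above $0.8$. ∎

### 3.2. Proof of Lemma 5

We start from very weak independent noise and repeatedly add random Gram matrices. Each addition halves a parameter that measures how visible a perturbation is.

We may assume that algorithms make exactly $B$ distinct queries. If $X$ has marginal densities $f_F$ on graphs $F$, the transcript under $X+S$ has density $f_F(o-S)$. Here $o$ is the list of answers, which determines $F$.

Call $X$ **$(x,\delta)$-smooth** if there are measurable functions $h_F:\mathbb R^F\to[0,1]$ and $\Xi_F:\mathbb R^F\to\mathbb R^F$ such that
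$$f_F(o-S)\ge h_F(o)f_F(o)\exp\big(\langle\Xi_F(o),S\rangle-x\|S\|_F^2\big)\quad\text{whenever }x\|S\|_F^2\le q,\tag{13}$$
and $\mathbb Eh_F(o)\ge1-\delta$ for every algorithm run on $X$. The inner product is the unweighted sum over edges. The property is preserved when $x$ increases. Independent $\mathcal N(0,N^{-4})$ entries are $(N^4,0)$-smooth.

The left side of (13) integrates to one over transcripts. So for every fixed $S$ and $u>0$,
$$\mathbb E\Big[h\cdot\mathbf 1\big\{x\|S\|_F^2\le q,\ \langle\Xi,S\rangle>x\|S\|_F^2+u\big\}\Big]\le e^{-u}.\tag{14}$$

**Step 1: bounding $\Xi$.** Let $1\le x\le N^4$. Regard $\Xi$ and $\omega$ as symmetric matrices that vanish outside $F$. We claim that, after increasing $\delta$ by $1/N$, we may assume that whenever $h>0$,
$$|a^\top\Xi a|\le C\sqrt{xq}\,\log^2N\sum_i\nu_ia_i^2\qquad\text{for all }a\in\mathbb R^N.\tag{15}$$

For vertex sets $I,I'$, write $\omega(I,I')=\mathbf 1_I^\top\omega\mathbf 1_{I'}$ and $\nu(I)=\sum_{i\in I}\nu_i$. For every $r$ and all $|I|,|I'|\le r$, apply (14) with
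$$S=\pm2^k(\mathbf 1_I\mathbf 1_{I'}^\top+\mathbf 1_{I'}\mathbf 1_I^\top),\qquad|k|\le C\log N,\qquad u=Cr\log N.$$
The union of the exceptional events has $h$-weighted probability at most $1/N$. Outside it, if $\omega(I,I')>0$, choose the integer $k$ so that $x\|S\|_F^2$ lies between $\min(r,q)/4$ and $\min(r,q)$. This gives
$$|\mathbf 1_I^\top\Xi\mathbf 1_{I'}|\le Cr\log N\,\sqrt{x\,\omega(I,I')/\min(r,q)}.$$

Now take arbitrary sets with $r=|I|\le|I'|$. Split $I'$ into at most $2|I'|/r$ pieces of size at most $r$. Cauchy–Schwarz gives
$$|\mathbf 1_I^\top\Xi\mathbf 1_{I'}|\le C\log N\sqrt{\frac{x\,|I'|\,\omega(I,I')\,r}{\min(r,q)}}\le C\log N\sqrt{xq\,\nu(I)\nu(I')}.$$
The last step uses the first bound of (10) if $r\le q$, and the second if $r>q$.

Finally, let $a\ge0$ with $\sum_i\nu_ia_i^2=1$. Then $a=\int_0^1\mathbf 1_{\{a>t\}}dt$ and
$$\int_0^1\sqrt{\nu\{a>t\}}\,dt\le C\sqrt{\log N}.$$
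For $t\le1/N$ this follows from $\sum_i\nu_i\le3N$. For larger $t$, use Cauchy–Schwarz and $\int_0^12t\,\nu\{a>t\}\,dt=1$. Splitting a general $a$ into its positive and negative parts proves (15) outside the exceptional events. We set $h=0$ wherever (15) fails.

**Step 2: adding a Gram matrix.** Put $L=\lceil4\log_2N\rceil$, $\gamma=1/(16L)$, $d=\lceil Cq\log N\rceil$ and $x_*=C_0q\log^6N$, with $C_0$ large. Let $u_i,z_i$ be independent $\mathcal N(0,I_d/d)$ vectors. Let $g_i=u_i+\zeta z_i$, where $\zeta\le1$ is a small absolute constant.

We claim that if $X$ is $(x,\delta)$-smooth and $x_*\le x\le N^4$, then
$$X'_{ij}=X_{ij}+\gamma\langle g_i,g_j\rangle\qquad(i\ne j)$$
is $(x/2,\delta+2/N)$-smooth.

Let $\mathcal G$ be the event that every set of at most $2q$ of the $u_i$ has Gram eigenvalues in $[1/2,2]$, and likewise for the $z_i$. The singular values of a $d\times r$ standard Gaussian matrix lie in $\sqrt d\pm(\sqrt r+t)$, except with probability $2e^{-t^2/2}$ (Davidson & Szarek, 2001). A union bound gives $\Pr(\mathcal G)\ge1-1/N$.

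Split the neighbors of a vertex $i$ into the heavy ones and at most $2\nu_i$ groups of at most $q$ light ones. On $\mathcal G$, every vector $v$ then satisfies
$$\sum_{j:\,ij\in F}\omega_{ij}\langle v,u_j\rangle^2\le6\nu_i\|v\|^2,\tag{16}$$
and the same holds with $z$ in place of $u$.

Fix $F$, and fix $S$ with $(x/2)\|S\|_F^2\le q$. We construct vectors $v_i$, linear in $S$ and not depending on $z$, with
$$\gamma\big(\langle v_i,u_j\rangle+\langle u_i,v_j\rangle\big)=S_{ij}\quad(ij\in F),\qquad V:=\sum_i\nu_i\|v_i\|^2\le C\gamma^{-2}\|S\|_F^2.\tag{17}$$
Each $v_i$ is the minimum-norm solution of at most $2q$ equations.

- Order the heavy vertices by increasing degree. For heavy $i$, require $\langle v_i,u_j\rangle=S_{ij}/\gamma$ for later heavy neighbors $j$, and $\langle v_i,u_j\rangle=0$ for earlier ones.
- For light $i$, require $\langle v_i,u_j\rangle=S_{ij}/(2\gamma)$ for light neighbors, and $\langle v_i,u_j\rangle=S_{ij}/\gamma-\langle u_i,v_j\rangle$ for heavy neighbors.

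On $\mathcal G$, each solution has squared norm at most twice that of its right side. For a heavy $i$ and a later heavy $j$ we have $\nu_i=\omega_{ij}$, which bounds the heavy part of $V$. The light part is then bounded by (16). This proves (17).

Write $\mathrm{Gr}(g)_{ij}=\langle g_i,g_j\rangle$. The density of $X'$ satisfies
$$f'_F(o-S)=\mathbb E_{u,z}\,f_F\big(o-S-\gamma\,\mathrm{Gr}(g)\big).$$
For fixed $u$, translate each $z_i$ by $-v_i/\zeta$. The Gaussian density is multiplied by
$$\exp\Big(\frac d\zeta\sum_i\langle z_i,v_i\rangle-\frac d{2\zeta^2}\sum_i\|v_i\|^2\Big).$$
By (17), the argument of $f_F$ becomes $o-\gamma\,\mathrm{Gr}(g)-S^1-S^2$, where
$$S^1_{ij}=-\gamma\zeta\big(\langle v_i,z_j\rangle+\langle z_i,v_j\rangle\big),\qquad S^2_{ij}=\gamma\langle v_i,v_j\rangle.$$

Restrict the integral to $\mathcal G$. By (16) and (17), $\|S^1\|_F\le\|S\|_F/4$ if $\zeta$ is small. Also $\|S^2\|_F\le\gamma V\le\|S\|_F/4$, because $\|S\|_F^2\le2q/x_*$. So (13) applies to $S^1+S^2$. Applying (15) to each coordinate of the $v_i$ gives
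$$|\langle\Xi,S^2\rangle|\le C\gamma V\sqrt{xq}\log^2N.$$
The total exponent is therefore at least a linear function of $S$ minus
$$\Big(\frac x4+C\sqrt{xq}\log^3N+Cq\log^3N\Big)\|S\|_F^2\le\frac x2\|S\|_F^2.$$

Let $h'_F(o)=\mathbb E[\mathbf 1_{\mathcal G}h_F(X_F)\mid X'_F=o]$. Let $\Xi'_F(o)$ be the average of that linear function under the same conditional law, reweighted by $\mathbf 1_{\mathcal G}h_F$. Jensen's inequality gives (13) for $X'$ with parameter $x/2$.

The conditional law of $(u,z)$ given a transcript is its conditional law given $X'_F=o$. For fixed $(u,z)$, an algorithm querying $X'$ is an algorithm querying $X$. Hence $\mathbb Eh'\ge1-\delta-2/N$, including the loss in Step 1. This proves the claim.

**Step 3: conclusion.** Starting from the independent noise, add $L$ independent Gram matrices. The resulting $X$ is $(x_*,2L/N)$-smooth. Part 1 of the lemma is immediate from the construction.

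On the events $\mathcal G$ we have $\|g_i\|^2\le8$, so the omitted diagonal entries of the Gram matrices total at most $8\gamma L=1/2$. With overwhelming probability, the initial noise has absolute row sums at most $1/4$. This proves part 2.

For part 3, choose $C$ so that $x_*\|S\|_F^2\le10^{-6}$ on $\mathcal E$. Apply (14) to $-1000S$ with $u=5$. The part of $\mathcal E$ where $\langle\Xi,S\rangle<-0.006$ has $h$-weighted probability at most $e^{-5}$. Integrating (13) over the rest gives
$$\Pr{}_{X+S}(\mathcal E)\ge e^{-0.007}\big(\Pr{}_X(\mathcal E)-2L/N-e^{-5}\big)\ge\Pr{}_X(\mathcal E)-0.02.\qquad∎$$

**Related work on lower bounds** Cesa-Bianchi et al. (2015) proved lower bounds on kernel evaluations for supervised learning, using block matrices. Brennan et al. (2021) studied when a fixed set of entries of a Wishart matrix resembles independent noise. Lemma 5 instead compares a matrix with its own translates, and lets the set of entries depend on earlier answers. We know of no earlier lower bound on the cost of selecting a kernel for class ratio estimation.

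## 4. Conclusion

For bounded base kernels, the error bound that motivates kernel selection can be attained, up to logarithmic factors, without selecting a kernel. The number of kernel evaluations is at most additive in the numbers of classes and kernels, whereas approximately maximizing the eigenvalue has a multiplicative worst-case cost.

Our bounds for fitting are tight up to logarithms when $p$ is bounded or $p\ge c$. Between these regimes we leave a gap of at most $c^{2/9}$. The bounds count kernel evaluations, not total running time, and they concern one unlabeled set, whereas a selected kernel can be reused. The lower bounds also leave room for faster methods that use the coordinates of the data or a particular kernel family.

## References

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. The nonstochastic multiarmed bandit problem. *SIAM J. Computing*, 2002.

Brennan, M., Bresler, G., and Huang, B. De Finetti-style results for Wishart matrices: Combinatorial structure and phase transitions. arXiv:2103.14011, 2021.

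Carrell, A. M., Gong, A., Shetty, A., Dwivedi, R., and Mackey, L. Low-rank thinning. In *ICML*, 2025.

Cesa-Bianchi, N., Mansour, Y., and Shamir, O. On the complexity of learning with kernels. In *COLT*, 2015.

Chatalic, A., Schreuder, N., Rudi, A., and Rosasco, L. Nyström kernel mean embeddings. In *ICML*, 2022.

Chen, Y., Welling, M., and Smola, A. Super-samples from kernel herding. In *UAI*, 2010.

Clarkson, K., Hazan, E., and Woodruff, D. Sublinear optimization for machine learning. *J. ACM*, 2012.

Cruz Cortés, E. and Scott, C. Sparse approximation of a kernel mean. arXiv:1503.00323, 2015.

Davidson, K. and Szarek, S. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, 2001.

Dussap, B., Blanchard, G., and Chérief-Abdellatif, B.-E. Label shift quantification with robustness guarantees via distribution feature matching. In *ECML PKDD*, 2023.

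Dwivedi, R. and Mackey, L. Kernel thinning. *JMLR*, 2024.

Freedman, D. On tail probabilities for martingales. *Annals of Probability*, 1975.

Grigoriadis, M. and Khachiyan, L. A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters*, 1995.

Iyer, A., Nath, S., and Sarawagi, S. Maximum mean discrepancy for class ratio estimation: Convergence bounds and kernel selection. In *ICML*, 2014.

Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

Rhee, C.-H. and Glynn, P. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

Shetty, A., Dwivedi, R., and Mackey, L. Distribution compression in near-linear time. In *ICLR*, 2022.

Sriperumbudur, B., Fukumizu, K., Gretton, A., Lanckriet, G., and Schölkopf, B. Kernel choice and classifiability for RKHS embeddings of probability distributions. In *NIPS*, 2009.

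Tropp, J. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

Zhang, K., Schölkopf, B., Muandet, K., and Wang, Z. Domain adaptation under target and conditional shift. In *ICML*, 2013.
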